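# A Strict Hierarchy of Local Steps in Heterogeneous Federated Learning with Noisy Gradients: A Feature Learning Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps can help a federated model learn features that global updates miss. Known results compare one local step with several, and they leave open whether more rounds or a better algorithm would do equally well. We show that each additional local step can be worth exponentially many rounds.

For every $2\le L\le d$ we construct a population of clients with $Ld+1$ input bits, a common noiseless labeling rule and an inverse-polynomial covariate shift. With $L$ local steps, FedAvg trains a randomly initialized ReLU convolutional network to zero test error on all clients in two rounds. It uses the hinge loss, a large learning rate, and cohorts and fresh mini-batches of polynomial size.

Now suppose that each mini-batch gradient sum carries Gaussian noise, with standard deviation $4/\sqrt d$ times the norm bound on a single example's gradient. FedAvg still succeeds, but with $I<L$ local steps we prove lower bounds for every architecture, loss and optimizer. Stateless clients whose updates are summed need $N/\mathrm{poly}(d)$ rounds, even if all $N\le 2^{d/40}$ of them take part in every round. Randomly sampled clients with arbitrary memory need $N^{1-1/\lceil L/I\rceil}$ client participations. For fixed $L$, both exponents are tight. In the stateless setting we also show that the best attainable test error can follow any non-increasing curve in $I$ from $1/2$ to $0$, up to discretization, and that FedAvg attains the curve.

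## 1. Introduction

In federated learning (FL), clients run several gradient steps between two rounds of averaging. These local steps were introduced to save communication, but they also change what the network learns. Bao, Crawshaw & Liu (2024) gave a feature learning explanation. In their data model, some feature signals nearly cancel when gradients are averaged. Gradient descent with global updates then memorizes noise, while local updates learn the features. In their CIFAR-10 experiments, test accuracy tends to keep improving as the number of local steps goes from 8 to 16 to 32.

Their theory does not reach this last observation. It compares averaging after every step with averaging never or once. Its main positive result concerns each client's own model, and its negative results concern one algorithm on one network. This leaves a basic question open: *Are there features that a shared model can learn with $L$ local steps, but that no algorithm can learn with $L-1$ local steps, even with far more communication?*

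We answer yes for every $L$, under a small amount of gradient noise. Our data model has two ingredients.

1. **A chain of private features.** Each client has its own sequence of features. Each one is visible only to a filter that has already learned the previous one. The private features cancel under averaging, so a client must traverse its chain without interruption.
2. **Fragments of a shared feature.** The chain ends in a single coordinate of the feature that determines the label. Averaging assembles these fragments.

Our contributions are as follows.

- We prove two lower bounds for arbitrary models with bounded or clipped gradients, fresh mini-batches and the noise described above. Theorem 1 covers stateless clients that participate in every round and whose updates are summed. Theorem 2 allows arbitrary memory and communication, and shows that more than $d/5$ clients must each take $L$ sequential steps. Both allow exponentially many adaptive steps in total.
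- We prove that FedAvg with any number $I\in[L,d]$ of local steps learns one global ReLU network with zero test error in two rounds (Theorem 3). It uses the hinge loss, a small Gaussian initialization and any learning rate in a polynomially wide window.
- We determine, up to $\mathrm{poly}(d)$ factors, the cost of having too few local steps in both settings (Corollary 4.2). Under the assumptions of Theorem 1, we realize every discretized non-increasing error curve from $1/2$ to $0$ (Theorem 4).

## 2. Related Work

**Local Steps in Federated Learning.** Convex analyses compare the convergence rates of Local SGD and mini-batch SGD (Woodworth et al., 2020; Patel et al., 2024; 2026). There, mini-batch SGD reaches the optimum given enough rounds. Gu et al. (2023) explain generalization gains on homogeneous data through sharpness. Huang et al. (2024) study the benefit of averaging for feature learning. The closest results are those of Bao et al. (2024) and of Collins et al. (2022). The latter show that FedAvg with at least two local steps recovers a shared linear representation that distributed gradient descent misses. Neither work separates $L$ from $L-1$ for $L>2$, or proves a lower bound over all architectures.

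**Hierarchies of Adaptivity.** The idea of a key that unlocks a parity goes back to the masked parities of Kasiviswanathan et al. (2011). Pointer chasing gives round hierarchies in property testing (Canonne & Gur, 2017) and in local differential privacy (Joseph et al., 2020). Our chain follows these ideas. Those hierarchies restrict the *total* number of adaptive rounds. Here the total can be exponential, and in Theorem 1 every client is revisited in every round. To handle this we use Rényi composition for the Gaussian mechanism (Bun & Steinke, 2016), in the spirit of adaptive data analysis (Dwork et al., 2015). Our single-query bound adapts the Fourier argument of Blum et al. (1994). Abbe & Sandon (2020) and Abbe et al. (2021b) showed that lower bounds over all architectures require noise or limited precision.

**Feature Learning.** Staircase structure, in which one learned feature exposes the next, was introduced by Abbe et al. (2021a). Dandi et al. (2024) showed that successive large gradient steps climb such staircases. Daniely & Malach (2020) learn parities with the hinge loss when the input distribution leaks their support. Barak et al. (2022) express ReLU gradients through the Fourier coefficients of majority. We use all of these ideas.

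## 3. Problem Setup

### 3.1. Notations

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The symbol $\mathbb E_U$ denotes expectation over uniform signs. For $v\in\{0,\pm1\}^d$, let $\chi_v(z)=\prod_{j:v_j\ne0}v_jz_j$.

Filters and patches lie in $\mathbb R^D$ with $D=Ld+2$. This space consists of two single coordinates, with basis vectors $e_0$ and $e_*$, and $L$ blocks of size $d$. Vectors $z_t,v_t$ with $t\in[L]$ are placed in block $t$. The vector $e_{L,j}$ is the $j$-th basis vector of block $L$.

### 3.2. Heterogeneous data distribution

**Parameter 1.** *Fix an integer $c\ge6$. Let $d=2k$ be sufficiently large in terms of $c$, with $k\equiv1\pmod 4$, and let $2\le L\le d$. Set*
$$\lambda=d^{-c},\qquad \mu=2^{1-k}\binom{k-1}{(k-1)/2}\in[1/k,1],\qquad \gamma=\lambda^3\mu/2,\qquad \beta=\sqrt{\gamma/d}.$$

The shared feature $v^*$ is the indicator vector, in block $L$, of a uniformly random $k$-subset $S\subseteq[d]$ containing $1$. For $z=(z_0,z_1,\dots,z_L)\in\{\pm1\}^{1+Ld}$, write $\chi^*(z)=\chi_{v^*}(z_L)$.

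**Definition 3.1.** *Given $S$, the $N$ clients are generated independently. A client draws **private features** $v_1,\dots,v_{L-1}$, independent and uniform among the vectors in $\{0,\pm1\}^d$ with $k$ nonzero entries. It independently draws a **fragment** $v_L=e_{L,j}$, with $j$ uniform in $S$. Put*
$$\psi_0=\frac{\mu z_0}{L-1}+\lambda\mu\langle v_1,z_1\rangle,\qquad \psi_t=\chi_{v_t}(z_t)\langle v_{t+1},z_{t+1}\rangle\quad(1\le t<L),\qquad \psi=\sum_{t=0}^{L-1}\psi_t .$$
*The client's examples are generated as follows.*

*(1) Draw $z$ with density $1+\lambda\chi^*\psi$ relative to the uniform law, and set $y=\chi^*(z)$.*

*(2) Form the input $\mathbf x$ from the following patches.*

- ***Feature noise patches.*** *For $t\in[L-1]$, the patch $x_t=\lambda(\lambda z_0e_0+z_t+\lambda z_{t+1})$.*
- ***Feature patches.*** *For $p\in[k]$, the two patches $\pm x'_p$, where*
$$x'_p=\lambda e_0+z_L-\theta_pe_{L,1}+(-1)^{p+1}\beta e_*,\qquad \theta_p=k+1-2p .$$

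We have $|\psi|\le d^2$, and every monomial of $\psi$ contains a variable outside block $L$. Hence step (1) defines a probability distribution, under which $z_L$ is uniform. All clients share the labeling rule, and their densities lie in $1\pm\lambda d^2$. By the choice of $c$, the heterogeneity can be smaller than any given inverse polynomial. The map from $z$ to the patches is public.

We add a subscript $i$ when the client matters. The *test error* of a predictor $\hat y(z)\in\{\pm1\}$ on client $i$ is $\mathrm{err}_i=\mathbb P(\hat y(z)\ne y)$.

### 3.3. Learner model and algorithms

We use the one-hidden-layer convolutional network
$$F(W,\mathbf x)=\frac1m\sum_{a\in\{\pm1\}}\sum_{r\in[m]}a\sum_{\text{patches }x}\langle w_{a,r},x\rangle_+ ,$$
with the hinge loss $\ell=(1-yF)_+$, and predict the sign of $F$. The filters are initialized independently from $\mathcal N(0,\sigma_0^2\mathbf I)$. Let
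$$\phi(w,z)=\sum_{\text{patches }x}\mathbb 1\{\langle w,x\rangle>0\}\,x .$$
Then $\nabla_{w_{a,r}}\ell=-\frac am\mathbb 1\{yF<1\}\,y\,\phi(w_{a,r},z)$. Since $\|\phi\|\le d^2$, we always have $\|\nabla_W\ell\|\le G:=2d^2$.

**FedAvg.** In each of $R$ rounds, $M$ distinct clients are selected independently of the data. Each starts from the global model and takes $I$ local steps
$$W\leftarrow W-\frac\eta b\Big(\sum_{l=1}^b\nabla\ell(W;\mathbf x^{(l)},y^{(l)})+G\varsigma\xi\Big),\qquad \xi\sim\mathcal N(0,\mathbf I),\tag{1}$$
with fresh examples and fresh noise. The server averages the $M$ models. The choice $\varsigma=0$ gives ordinary FedAvg.

**Queries.** For the lower bounds, a local step is a *query* to one client. It consists of a batch size $b$ and any map $g$ from pairs $(z,y)$ to the Euclidean unit ball of any finite dimension. The answer is
$$\sum_{l=1}^b g(z^{(l)},y^{(l)})+\varsigma\xi ,$$
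again with fresh examples and noise. This covers normalized or clipped gradients of any model and loss.

**Aggregating algorithms.** In each of $R$ rounds, all $N$ clients make $I$ sequential queries with batch size $b$ and a common output dimension. The server receives the sum of the $NI$ answers. A query may depend on the client's index, shared randomness, all earlier sums, and that client's earlier answers *in the current round*. The output is any function of the sums and the shared randomness. FedAvg with $M=N$ is an example, with any network and any server optimizer.

**General algorithms.** A general algorithm sees every answer separately, and adaptively chooses the next client and query. Neither class is restricted in computation.

## 4. Main Results

Parameter 1 is assumed throughout. Probabilities are over $S$, the clients and the training randomness. We say that a predictor is *at chance* if
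$$\big|\mathrm{err}_i-\tfrac12\big|\le\lambda d^2\quad\text{for every client } i .$$

### 4.1. Fewer than $L$ local steps generalize badly

**Theorem 1.** *Let $\varsigma\ge4/\sqrt d$, $N\le2^{d/40}$ and $I<L$. The output of any aggregating algorithm with*
$$R\le \frac{N}{(Ib)^2}$$
*rounds is at chance with probability at least $1-2^{-d/50}$.*

**Theorem 2.** *Let $\varsigma\ge4/\sqrt d$, and consider a general algorithm that uses at most $2^{d/20}$ examples. With probability at least $1-2^{-d/50}$, either its output is at chance, or more than $d/5$ clients have each answered at least $L$ queries.*

In particular, training on one client fails even with exponentially many steps. So does training with $L-1$ local steps on exponentially many fresh clients.

**Remark 4.1.** The noise is added to the *sum* of the gradients and does not grow with $b$. Its level in Theorem 2 is optimal up to a factor of 16. Suppose $\varsigma\le1/(4\sqrt d)$. Take $b=1$ and let $g(z,y)$ be the basis vector indexed by $(z_L,y)$. Rounding the answer recovers $(z_L,y)$, except with probability $2^{d+2}e^{-2d}$. One query to each of $2d$ clients then determines $S$ by Gaussian elimination, with high probability.

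### 4.2. FedAvg with $L$ local steps generalizes well

**Parameter 2.** *Let $C$ be a sufficiently large integer depending only on $c$. We take $m\le d$, $0<\sigma_0\le d^{-C}$, $\varsigma\ge0$, $R\ge2$, and*
$$M\ge d^C,\qquad RM\le2^{d/8},\qquad b\ge d^C(1+\varsigma\sqrt R),\qquad \kappa:=\frac{\eta\gamma}m\in\Big[d,\ \frac{d^{c-3}}4\Big].$$

**Theorem 3.** *Suppose Parameter 2 holds and $L\le I\le d$. For every $S$, the following holds with probability at least $1-2^{-d/4}$. Every local or global model $W$ produced by FedAvg from the first step of round 2 onward satisfies*
$$\chi^*(z)\,F(W,\mathbf x)>1\quad\text{for all }z .$$
*In particular, after two rounds the global model has zero loss and zero test error on every client.*

Take $\varsigma=4/\sqrt d$, $b=2d^C$ and $M=N=\lfloor2^{d/40}\rfloor$. Theorems 1 and 3 then apply to the same clients, batch size and noise. Two rounds suffice with $L$ local steps, while $2^{\Omega(d)}$ rounds are necessary with $L-1$.

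### 4.3. The cost of missing local steps

We say that an algorithm *fails* if its output is at chance with probability $1-O(1/d)$. It *succeeds* if its output has zero test error on all clients with probability $1-O(1/d)$.

**Corollary 4.2.** *Let $\varsigma=4/\sqrt d$, $b=2d^C$, $d^{C+1}\le N\le2^{d/40}$ and $I<L$.*

- *(Full participation.) Every aggregating algorithm with $R\le N/(Ib)^2$ fails. Some aggregating algorithm with $R=2Ld^CN$ succeeds.*
- *(Random cohorts.) Let $q=\lceil L/I\rceil$. Suppose each round draws $M$ distinct clients uniformly at random, and each answers at most $I$ queries of batch size $b$. Every general algorithm with $RM\le N^{1-1/q}$ fails. If $L$ is fixed and $d$ is large, some general algorithm with $M=1$ and $R\le \mathrm{poly}(d)\,N^{1-1/q}$ succeeds.*

Some restriction on memory or on client selection is unavoidable. A server that can keep a separate model for each client, and can call that client back at will, simulates $L$ local steps in $L$ rounds.

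## 5. Analysis of Algorithms with Few Local Steps

This section states the lemmas behind Theorems 1 and 2. The proofs are in Appendix A. Let $\varsigma\ge4/\sqrt d$ and $\varepsilon=2^{-3d/40}$. Relative to the uniform law on pairs $\omega=(z,y)$, a client has density
$$f=(1+y\chi^*)(1+\lambda y\psi)=1+\lambda y\psi+\chi^*(y+\lambda\psi).$$
For $s\ge1$, define the *truncated density*
$$f_s=1+\lambda y\sum_{t=0}^{\min(s,L)-1}\psi_t .$$
It depends only on $v_1,\dots,v_{\min(s,L)}$, and
$$f-f_s=\sum_{t=s}^{L-1}\lambda y\psi_t+\chi^*(y+\lambda\psi).\tag{2}$$

In the *truncated experiment*, a client's $s$-th query is answered using $f_s$ in place of $f$. For a general algorithm, $s$ counts all queries to that client. For an aggregating algorithm, $s$ restarts in every round. We show that the algorithm cannot tell the real and truncated experiments apart.

For a query $g$, let $\Lambda_\omega$ be the density of $\mathcal N(g(\omega),\varsigma^2\mathbf I)$ relative to $\mathcal N(0,\varsigma^2\mathbf I)$. Define the seminorm
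$$\|h\|_g=\big\|\mathbb E_U[h(\omega)\Lambda_\omega]\big\|_{L^2(\mathcal N(0,\varsigma^2\mathbf I))}.$$

**Lemma 5.1 (One query).** *(a) The answers under two densities $f,f'$ have total variation distance at most $\frac b2\|f-f'\|_g$.*

*(b) If $h$ is fixed and $\chi$ is uniform on a set $\mathcal A$ of distinct parities, then $\mathbb E\|\chi h\|_g^2\le2^{d/10}\|h\|_\infty^2/|\mathcal A|$.*

Call $v_{i,t}$ *exposed* once client $i$ has answered a query using $f_s$ with $s\ge t$.

**Lemma 5.2 (Unexposed features stay hidden).** *Consider a truncated experiment in which at most $d/5$ fragments are ever exposed. For each query $g$ to a client $i$, conditionally on all earlier answers:*

*(a) $\mathbb E\|\lambda y\psi_{i,t}\|_g\le\varepsilon$ whenever $1\le t<L$ and $v_{i,t}$ is not yet exposed;*

*(b) $\mathbb E\|\chi^*(y+\lambda\psi_i)\|_g\le2d\varepsilon$.*

*Moreover, the output satisfies $\mathbb E\big[(\mathbb E_U[\hat y\chi^*])^2\big]\le2^{-d/4}$.*

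Under full participation, $v_{i,1},\dots,v_{i,I}$ are exposed in the first round. The server could try to extract them from the sums and send them back, so that the client resumes its chain. The next lemma rules this out.

**Lemma 5.3 (The sums do not preserve a client's progress).** *Consider the truncated experiment of an aggregating algorithm with $I<L$ and $R\le N/(Ib)^2$. If $g$ is the $s$-th query of client $i$ in any round and $s\le t<L$, then $\mathbb E\|\lambda y\psi_{i,t}\|_g\le\varepsilon$.*

## 6. Analysis of FedAvg

This section states the lemmas behind Theorem 3, under its hypotheses. The proofs are in Appendix B. For a given client, let
$$\Phi(w)=\mathbb E[y\,\phi(w,z)]=\mathbb E_U[(\chi^*+\lambda\psi)\,\phi(w,z)].$$
When $|F|<1$ on all inputs, the expected local step adds $\frac\eta m a\,\Phi(w_{a,r})$ to $w_{a,r}$. Write $\tau=\langle v^*,z_L\rangle$.

**Lemma 6.1 (Update rule).** *If $w$ is not orthogonal to any patch of any input, then*
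$$\Phi(w)=\gamma(e_0+v_1)+\sum_{t=1}^{L-1}\frac\lambda2\mathbb E_U\big[\psi_t\,\mathrm{sgn}\langle w,x_t\rangle\,x_t\big]+\sum_{p=1}^k\mathbb E_U\big[\chi^*\,\mathrm{sgn}\langle w,x'_p\rangle\,x'_p\big].\tag{3}$$
*For a fixed sign $\epsilon$, the following hold.*

*(a) The $t$-th term of the first sum is $0$ if $\mathrm{sgn}\langle w,x_t\rangle\equiv\epsilon z_0$. It is $\epsilon\gamma v_{t+1}$ if $\mathrm{sgn}\langle w,x_t\rangle\equiv\epsilon\,\mathrm{sgn}\langle v_t,z_t\rangle$.*

*(b) The last sum is $0$ if each $\mathrm{sgn}\langle w,x'_p\rangle$ depends on at most one bit. It is $\epsilon\beta e_*$ if $\mathrm{sgn}\langle w,x'_p\rangle\equiv\epsilon\,\mathrm{sgn}(\tau-\theta_p)$ for all $p$.*

*(c) For $w\sim\mathcal N(0,\sigma_0^2\mathbf I)$, we have $\mathbb E\|\Phi(w)-\gamma(e_0+v_1)\|_1\le\mathrm{poly}(d)\,2^{-d/2}$.*

Training passes through three kinds of reference filters:
$$\begin{aligned}
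\bar w_a^{(s)}&=\kappa\Big[as\,e_0+\sum_{t=1}^La^t(s-t+1)_+v_t\Big] &&\text{(round 1, after $s$ steps)},\\
\hat w_a&=\kappa\Big[aI\,e_0+a^L\frac{I-L+1}k\,v^*\Big] &&\text{(after the first averaging)},\\
\tilde w_a(u)&=\hat w_a+\kappa\Big[ae_0+au+\frac{a^{L+1}}{\beta d}e_*\Big] &&\text{(afterwards)}.
\end{aligned}$$
Here $u$ lies in block 1 and $\|u\|_\infty\le1$. The filter $\hat w_a$ is the expectation of $\bar w_a^{(I)}$ over a random client, because the private features have mean zero and the fragment has mean $v^*/k$.

We call $W$ *close* to a reference if every $w_{a,r}$ is within $\ell_1$ distance $\Delta:=\kappa\lambda/(2d)$ of the reference filter with sign $a$.

**Lemma 6.2 (Each local step learns one more feature).** *If $W$ is close to $\bar w^{(s)}$ with $0\le s<I$, then $|F|\le1/2$ on all inputs. If also $s\ge1$, then $\frac\eta ma\,\Phi(w_{a,r})=\bar w_a^{(s+1)}-\bar w_a^{(s)}$.*

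**Lemma 6.3 (The averaged model needs one more step).** *If $W$ is close to $\hat w$, then $|F|\le1/2$ on all inputs, and $\frac\eta ma\,\Phi(w_{a,r})=\tilde w_a(v_1)-\hat w_a$ on every client. If $W$ is close to some $\tilde w(u)$, then $\chi^*F>1$ on all inputs.*

## 7. The Test Error Can Follow Any Decreasing Curve

Mixing chains of different lengths turns the single threshold into a gradual improvement. Let $K\le d$. Let $\mathcal E:[d]\to[0,1/2]$ be non-increasing, with values in $\frac1{2K}\mathbb Z$, $\mathcal E(1)=1/2$ and $\mathcal E(d)=0$.

For each $L\in\{2,\dots,d\}$, take $2K(\mathcal E(L-1)-\mathcal E(L))$ independent copies of the data model with chain length $L$. This gives $K$ copies in total, which we place on disjoint coordinates. Every client has features in every copy. An example is drawn from a uniformly chosen copy, and queries may depend on the copy's index.

**Theorem 4.** *In this mixed model, let $I\in[d]$, $\varsigma\ge4/\sqrt d$, $N\le2^{d/40}$ and $R\le N/(Ib)^2$.*

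- *(No algorithm beats the curve.) Any aggregating algorithm with $I$ local steps has test error at least $\mathcal E(I)-\lambda d^2$ on every client, with probability at least $1-2^{-d/60}$.*
- *(FedAvg attains the curve.) Suppose also that Parameter 2 holds, with $M=N$ and with $\eta/K$ in place of $\eta$. Then the final FedAvg model has test error at most $\mathcal E(I)+\lambda d^2$ on every client, with probability at least $1-2^{-d/60}$.*

Within this range of rounds, the number of local steps alone determines the best possible accuracy. The proof is in Appendix C.

## 8. Discussion

With slightly noisy gradients, local steps form a strict hierarchy. A client needs $L$ uninterrupted steps to find its fragment, and many clients must pool their fragments to determine the shared feature. FedAvg does both. Making up for one missing local step costs a number of rounds or participations that is polynomial in the population size.

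These are existence results on a constructed distribution. We do not claim that natural data contain such chains, and we report no experiments. The positive result uses the hinge loss and a large learning rate, and its polynomial factors are not optimized. All results assume fresh mini-batches. Smooth losses and the reuse of fixed local datasets remain open.

## A. Algorithms with few local steps

We fix the algorithm's internal randomness. Let $\Theta$ denote $S$ together with all the vectors $v_{i,t}$. Note that $e^{1/\varsigma^2}\le e^{d/16}\le2^{d/10}$.

### A.1. Proof of Lemma 5.1

(a) Change the law of the $b$ examples from $f$ to $f'$ one at a time. At each change, the other examples contribute an independent additive term, which cannot increase total variation. The laws of $g(\omega)+\varsigma\xi$ under $f$ and $f'$ have distance
$$\tfrac12\big\|\mathbb E_U[(f-f')\Lambda_\omega]\big\|_{L^1}\le\tfrac12\|f-f'\|_g .$$
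Sum over the $b$ changes.

(b) Distinct parities are orthonormal. Bessel's inequality, applied at each value of the answer and then integrated, gives
$$\sum_{\chi\in\mathcal A}\|\chi h\|_g^2\le\mathbb E_U\big[h^2\|\Lambda_\omega\|_{L^2}^2\big].$$
Finally, $\|\Lambda_\omega\|_{L^2}^2=e^{\|g(\omega)\|^2/\varsigma^2}\le2^{d/10}$. ∎

### A.2. Proof of Lemma 5.2

The earlier answers determine which vectors are exposed, and their likelihood depends on $\Theta$ only through those vectors. Hence, given the answers and the exposed vectors, $\Theta$ follows its prior conditioned on the exposed vectors. The next query is fixed under this conditioning.

(a) The support of $v_{i,t}$ is still uniform among $\binom dk\ge2^{d/2}$ sets, and it is independent of $v_{i,t+1}$. Up to a sign, $\chi_{v_{i,t}}$ is the parity of this support. Condition on $v_{i,t+1}$ and apply Lemma 5.1(b) with $h=\lambda y\langle v_{i,t+1},z_{t+1}\rangle$, which satisfies $|h|\le1$. This gives
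$$\mathbb E\|\lambda y\psi_{i,t}\|_g^2\le2^{d/10-d/2}\le\varepsilon^2.\tag{A.1}$$

(b) Condition in addition on all private features, which are independent of $S$ and of the fragments. Every set $S$ that contains the exposed fragments gives them the same likelihood. So $S$ is uniform among the $k$-sets containing $n_0\le d/5+1\le d/4$ known elements. The number of such sets is
$$\binom{d-n_0}{k-n_0}\ge2^{k-n_0}\ge2^{d/4}.$$

The fragment of client $i$ may be unexposed and depends on $S$, so we sum over its possible values. For $j\in[d]$, let $h_j$ be $y+\lambda\psi_i$ with the fragment replaced by $e_{L,j}$. These functions are fixed under our conditioning, and $|h_j|\le2$. By Lemma 5.1(b),
$$\mathbb E\|\chi^*(y+\lambda\psi_i)\|_g\le\sum_{j=1}^d\mathbb E\|\chi^*h_j\|_g\le2d\cdot2^{d/20-d/8}=2d\varepsilon .$$

At the end of the run, $\hat y$ is fixed and $S$ is again uniform on at least $2^{d/4}$ sets. Parseval's identity gives the last claim. ∎

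### A.3. Proof of Lemma 5.3

Fix the client $i$ and the round. Let $H$ be the list of sums from earlier rounds, and let $P$ denote the truncated experiment. Define a reference experiment $Q$ in which, in each earlier round, client $i$ contributes only its noise vectors to the sum.

Fix $\Theta$ and a history before one of those rounds. The next sum can be written as $V+V_i+Z$ under $P$, and as $V+Z$ under $Q$, where:

- $V_i$ is the sum of the $Ib$ query values of client $i$, so $\|V_i\|\le Ib$;
- $Z\sim\mathcal N(0,N\varsigma^2\mathbf I)$ is the total noise in the last steps of all $N$ clients;
- $V$ collects the remaining terms.

No query in the round depends on the last-step noise, so $Z$ is independent of $(V,V_i)$. Given $(V,V_i)$, the likelihood ratio of the two Gaussians has second moment $\exp(\|V_i\|^2/(N\varsigma^2))$. Averaging out $(V,V_i)$ cannot increase the $\chi^2$-divergence. So the likelihood ratio of the next sum has second moment at most $\exp((Ib)^2/(N\varsigma^2))$, for every history. Multiplying over rounds gives
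$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le\exp\Big(\frac{R(Ib)^2}{N\varsigma^2}\Big)\le e^{1/\varsigma^2}\le2^{d/10}\tag{A.2}$$
for the law of $(\Theta,H)$.

Now append the first $s-1$ answers of client $i$ in the current round, drawn from the truncated densities in both experiments. They have the same conditional law under $P$ and $Q$, so (A.2) still holds. Together with $H$, they determine $g$.

Under $Q$, the law of $H$ does not involve the features of client $i$. The appended answers involve only $v_{i,1},\dots,v_{i,s-1}$. Since $t\ge s$, the vector $v_{i,t}$ is independent of $(g,v_{i,t+1})$, so the first inequality in (A.1) holds under $Q$. By Cauchy–Schwarz,
$$\mathbb E_P\|\lambda y\psi_{i,t}\|_g\le\big(2^{d/10}\cdot2^{d/10-d/2}\big)^{1/2}=2^{-3d/20}\le\varepsilon.\qquad∎$$

### A.4. Proofs of Theorems 1 and 2

For Theorem 1, no fragment is ever exposed, because $I<L$. The number of examples is $NRIb\le N^2\le2^{d/20}$.

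For Theorem 2, stop the algorithm, with an arbitrary output, just before a query that would make more than $d/5$ clients reach $L$ queries. It suffices to show that the stopped algorithm is at chance. In its truncated experiment, at most $d/5$ fragments are exposed. Also, $v_{i,t}$ is unexposed before the $s$-th query to client $i$ whenever $t\ge s$.

In both cases, run the real and truncated experiments with the same $\Theta$. As long as they agree, draw the next two answers from a maximal coupling. By Lemma 5.1(a), they ever disagree with probability at most
$$\mathbb E_{\mathrm{truncated}}\sum_{\text{queries}}\frac b2\|f-f_s\|_g .$$
Expand $f-f_s$ by (2). Each of the fewer than $d$ terms $\lambda y\psi_t$ contributes at most $\varepsilon$ in expectation, by Lemma 5.3 for Theorem 1 and by Lemma 5.2(a) for Theorem 2. The last term contributes at most $2d\varepsilon$, by Lemma 5.2(b). For Theorem 2 these bounds are conditional on the past, so they allow adaptive batch sizes. The disagreement probability is therefore at most
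$$\tfrac32d\varepsilon\,2^{d/20}=\tfrac32d\,2^{-d/40}.$$

In the truncated experiment, Lemma 5.2 and Markov's inequality give $|\mathbb E_U[\hat y\chi^*]|\le\lambda d^2$, except with probability $2^{-d/4}/(\lambda d^2)^2$. Such an output is at chance, because $|\psi_i|\le d^2$ and
$$\mathrm{err}_i=\tfrac12-\tfrac12\mathbb E_U[\hat y(\chi^*+\lambda\psi_i)].$$
For large $d$, the two failure probabilities sum to at most $2^{-d/50}$. ∎

## B. FedAvg under Parameter 2

### B.1. Proof of Lemma 6.1

In the absence of ties,
$$\phi(w,z)=\tfrac12\sum_tx_t+\tfrac12\sum_t\mathrm{sgn}\langle w,x_t\rangle\,x_t+\sum_p\mathrm{sgn}\langle w,x'_p\rangle\,x'_p .$$
We correlate each part with $\chi^*+\lambda\psi$.

The first part is linear in $z$, so only $\lambda\psi_0$ contributes. It gives $\frac12\lambda^3\mu(e_0+v_1)=\gamma(e_0+v_1)$.

The function $\mathrm{sgn}\langle w,x_t\rangle x_t$ is even in $z$. It is therefore orthogonal to the odd functions $\chi^*$ and $\psi_0$. It depends only on $z_0,z_t,z_{t+1}$. For $t'\notin\{0,t\}$, every monomial of $\psi_{t'}$ contains a variable from another block. So only $\psi_t$ contributes.

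The third part depends only on $z_L$, so it is orthogonal to $\psi$. This proves (3).

(a) The function $z_0x_t$ has degree at most 2, while every monomial of $\psi_t$ has degree $k+1$. This gives the first case. In the second case, only the component $\lambda^2z_{t+1}$ of $x_t$ survives, and the term equals
$$\tfrac12\epsilon\lambda^3\,\mathbb E_U[\chi_{v_t}(z_t)\,\mathrm{sgn}\langle v_t,z_t\rangle]\;v_{t+1}.$$
The expectation is the top Fourier coefficient of majority on $k$ bits. It equals $(-1)^{(k-1)/2}2^{1-k}\binom{k-1}{(k-1)/2}=\mu$ (O'Donnell, 2014, Theorem 5.19).

(b) In the first case, $\mathrm{sgn}\langle w,x'_p\rangle x'_p$ has degree at most 2, so it is orthogonal to $\chi^*$. For the second case, let $\nu$ be the number of $j\in S$ with $z_{L,j}=-1$. Then $\tau=k-2\nu$, and $\tau>\theta_p$ exactly when $p>\nu$. Direct summation gives
$$\sum_p\mathrm{sgn}(\tau-\theta_p)=\tau,\qquad \sum_p\theta_p\,\mathrm{sgn}(\tau-\theta_p)=-2\nu(k-\nu),$$
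$$\sum_p(-1)^{p+1}\mathrm{sgn}(\tau-\theta_p)=(-1)^\nu=\chi^*.\tag{B.1}$$
Hence $\sum_p\mathrm{sgn}(\tau-\theta_p)x'_p$ equals $\beta\chi^*e_*$ plus a polynomial of degree at most 2. The claim follows.

(c) Almost surely there are no ties. Each coordinate of the two sums in (3) is a linear combination, with total weight $\mathrm{poly}(d)$, of Fourier coefficients of the functions $\mathrm{sgn}\langle w,x_t\rangle$ and $\mathrm{sgn}\langle w,x'_p\rangle$. Each monomial involved contains between $k-2$ and $k+1$ of the last $d-1$ variables of block $t$, or of block $L$ for the feature patches.

The law of the sign function is invariant under permutations of these $d-1$ variables. The orbit of the monomial has at least $\binom{d-1}{k-2}\ge2^d/(4d)$ elements. By Parseval's identity, each such coefficient has second moment at most $4d\,2^{-d}$. Summing proves (c). ∎

### B.2. Proofs of Lemmas 6.2 and 6.3

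We have $\|x_t\|_\infty=\lambda$ and $\|x'_p\|_\infty\le k$. Replacing a close filter by its reference therefore changes $\langle w,x_t\rangle$ by at most $\kappa\lambda^2/(2d)$, and $\langle w,x'_p\rangle$ by at most $\kappa\lambda/4$.

**Outputs.** In every reference filter, the $e_0$ coordinate has size at most $\kappa(d+1)$, and each block has $\ell_1$ norm at most $\kappa dk$. So $|\langle w_{a,r},x_t\rangle|\le\kappa\lambda d^2$, and the feature noise patches contribute at most $\kappa\lambda d^3$ to $|F|$.

Let $w_a^\circ$ be the reference filter with its $e_0$ coordinate removed. Then $|\langle w_{a,r}-w^\circ_a,x'_p\rangle|\le\kappa\lambda(d+2)$. Since $u_++(-u)_+=|u|$, we obtain
$$\Big|F-\sum_p\big(|\langle w^\circ_{+1},x'_p\rangle|-|\langle w^\circ_{-1},x'_p\rangle|\big)\Big|\le2\kappa\lambda d^3\le\tfrac12.\tag{B.2}$$

For $\bar w^{(s)}$ and $\hat w$, the number $\langle w_a^\circ,x'_p\rangle$ depends on $a$ only through the factor $a^L$. The sum in (B.2) vanishes, so $|F|\le1/2$.

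For $\tilde w(u)$, we have
$$\langle w_a^\circ,x'_p\rangle=\kappa a^L\Big[\frac{I-L+1}k(\tau-\theta_p)+\frac{a(-1)^{p+1}}d\Big].$$
As $\tau-\theta_p$ is odd, the first term in the bracket has size at least $2/d$ and determines its sign. By (B.1), the sum in (B.2) equals $2\kappa\chi^*/d$. Since $\kappa\ge d$, we get $\chi^*F\ge3/2$.

**Updates near $\bar w^{(s)}$, for $s\ge1$.** We have
$$\frac{\langle\bar w_a^{(s)},x_t\rangle}{\kappa\lambda}=\lambda as\,z_0+a^t(s-t+1)_+\langle v_t,z_t\rangle+\lambda a^{t+1}(s-t)_+\langle v_{t+1},z_{t+1}\rangle ,$$
and closeness perturbs this by at most $\lambda/(2d)$.

- If $t>s$, only the first term is present. The sign is $az_0$.
- If $t\le s$, the middle term has size at least 1, because $\langle v_t,z_t\rangle$ is odd. Everything else totals at most $2\lambda d^2<1$. The sign is $a^t\,\mathrm{sgn}\langle v_t,z_t\rangle$.

On the feature patches, with $v_L=e_{L,j}$,
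$$\langle\bar w_a^{(s)},x'_p\rangle/\kappa=\lambda as+a^L(s-L+1)_+\big(z_{L,j}-\theta_p\mathbb 1\{j=1\}\big),$$
and closeness perturbs this by at most $\lambda/4$. If $s<L$, the sign is $a$. Otherwise the second term is a nonzero integer and determines the sign. In either case the sign depends on at most one bit. Lemma 6.1 now gives
$$\frac\eta ma\,\Phi(w_{a,r})=\kappa\Big[ae_0+\sum_{t=1}^{\min(s+1,L)}a^tv_t\Big]=\bar w_a^{(s+1)}-\bar w_a^{(s)} .$$

**Updates near $\hat w$.** We have
$$\frac{\langle\hat w_a,x_t\rangle}{\kappa\lambda^2}=aIz_0+\mathbb 1\{t=L-1\}\,a^L(I-L+1)\frac\tau k .$$
The second term has size at most $I-1$, and the perturbation is at most $1/(2d)$. So the sign is $az_0$ for every $t$. Next,
$$\langle\hat w_a,x'_p\rangle/\kappa=\lambda aI+a^L\frac{I-L+1}k(\tau-\theta_p).$$
The second term has size at least $2/d$, so the sign is $a^L\,\mathrm{sgn}(\tau-\theta_p)$. Lemma 6.1 gives $\Phi(w_{a,r})=\gamma(e_0+v_1)+a^L\beta e_*$. Since $\eta\beta/m=\kappa/(\beta d)$, the expected step is $\tilde w_a(v_1)-\hat w_a$. ∎

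### B.3. Proof of Theorem 3

We bound five sources of error in $\ell_1$ norm, for every filter. The quantities $D$, $G$, $m$, $I$ and $(\eta/m)/\Delta=2d/(\lambda\gamma)$ are at most $\mathrm{poly}(d)$, with degrees independent of $C$.

1. **Initialization.** Each coordinate has size at most $\sigma_0\sqrt d$, except with probability $2e^{-d/2}$. For large $C$, this gives an error of at most $\Delta/5$.
2. **The first step.** Apply Lemma 6.1(c) and Markov's inequality to each filter and each client of round 1. Except with probability $M\,\mathrm{poly}(d)2^{-d/2}$, all expected first steps are within $\Delta/5$ of the corresponding $\bar w_a^{(1)}$.
3. **Mini-batches.** Each coordinate of $\mathbb 1\{yF<1\}y\phi$ lies in $[-d^2,d^2]$. By Hoeffding's inequality, its batch mean is within $d^2\sqrt{d/b}$ of its conditional expectation, except with probability $2e^{-d/2}$. For large $C$, the error is at most $\Delta/(5(d+1))$ per step.
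4. **The first cohort.** By Hoeffding's inequality, each coordinate of the cohort average of $v_{i,t}$ is within $\sqrt{d/M}$ of its mean, except with probability $2e^{-d/2}$. For large $C$, the cohort average of $\bar w_a^{(I)}$ is within $\Delta/5$ of $\hat w_a$.
5. **Injected noise.** Unroll (1) and the averaging. The noise terms in any iterate form a centered Gaussian vector whose coordinates have variance at most $RI(\eta G\varsigma/b)^2$. Each coordinate is at most $\sqrt d$ standard deviations in size, except with probability $2e^{-d/2}$. Since $\varsigma\sqrt R/b\le d^{-C}$, the error is at most $\Delta/5$.

There are at most $RM\,\mathrm{poly}(d)$ of these events, and $RM\le2^{d/8}$. So they all hold with probability at least $1-2^{-d/4}$. Assume that they do.

By induction with Lemma 6.2, using item 2 for the first step, each client's model after $s\le I$ steps of round 1 is close to its $\bar w^{(s)}$. By item 4 and convexity of the norm, the averaged model is close to $\hat w$. By Lemma 6.3, each client's model after one step of round 2 is close to $\tilde w(v_1)$. At most $d+1$ sequential steps have been taken, so items 1–4 contribute at most $4\Delta/5$ throughout, and item 5 contributes at most $\Delta/5$.

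From this point on, Lemma 6.3 gives $\chi^*F>1$ on all inputs, so every example has zero gradient. A local step changes only the injected noise. Averaging replaces $u$ by an average of admissible vectors, and it preserves the bound $4\Delta/5$. By induction, every later iterate is close to some $\tilde w(u)$. ∎

## C. Proofs of Corollary 4.2 and Theorem 4

### C.1. Proof of Corollary 4.2

Let $M_0=d^C$.

**Full participation.** The lower bound is Theorem 1. For the upper bound, the server simulates two rounds of FedAvg with $M_0$ clients and $L$ local steps, one step at a time. To simulate a step, it spends $N$ rounds in which the relevant client repeats the query $\nabla\ell/G$ and all other clients query the zero function. Adding the $N$ sums gives one answer with batch size $NIb$ and noise level $N\sqrt I\,\varsigma$. These values satisfy Parameter 2, so Theorem 3 applies. The simulation takes $2LM_0N$ rounds.

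**Random cohorts.** A client must be drawn at least $q\ge2$ times to answer $L$ queries. If $RM\le N^{1-1/q}$, the expected number of such clients is at most
$$N\binom Rq\Big(\frac MN\Big)^q\le\frac1{q!}.$$
By Markov's inequality, their number exceeds $d/5$ with probability $O(1/d)$. The algorithm uses at most $NIb\le2^{d/20}$ examples, so Theorem 2 gives the lower bound.

For the upper bound, draw one client in each of
$$R_0=\big\lceil q(8M_0)^{1/q}N^{1-1/q}\big\rceil$$
rounds. For fixed $L$ and large $d$ we have $q\le R_0\le N$, because $N\ge dM_0$. Let $X$ count the clients drawn at least $q$ times. Then
$$\mathbb EX\ge N\binom{R_0}qN^{-q}\Big(1-\frac1N\Big)^{N}\ge\frac N4\Big(\frac{R_0}{qN}\Big)^q\ge2M_0 .$$
Occupancy counts under independent draws are negatively associated (Dubhashi & Ranjan, 1998). So the indicators in $X$ have nonpositive covariances, and $\mathrm{Var}\,X\le\mathbb EX$. By Chebyshev's inequality, $X\ge M_0$ except with probability $2/M_0$.

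The server keeps one model per client, all with the same initialization. It continues a client's run whenever that client is drawn, until the run has $L$ steps. It averages the first $M_0$ completed models, whose selection is independent of the data. It then takes one more step on any client. This is FedAvg through the first step of round 2, so Theorem 3 applies. ∎

### C.2. Proof of Theorem 4

Exactly $2K\mathcal E(I)$ copies have chain length greater than $I$.

Fix such a copy, and condition on the parameters of all other copies. Define the truncated experiment by truncating this copy only. The real and truncated laws of one example then differ by $1/K$ times the signed measure with density $f-f_s$ on this copy. So Lemma 5.1(a) holds with $g$ restricted to the copy.

The proofs of Lemmas 5.2 and 5.3 use two properties of the examples: query values lie in the unit ball, and the $s$-th truncated law depends on the unknown parameters only through $v_{i,1},\dots,v_{i,s}$. Both remain true. The proof of Theorem 1 therefore shows that the output is at chance on this copy, except with probability $2^{-d/50}$.

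By a union bound, the copies with chain length greater than $I$ contribute $\mathcal E(I)$ to the test error of each client, up to an additive $\lambda d^2$. This proves the first claim. It also applies to FedAvg with $M=N$, which is an aggregating algorithm.

Now fix a copy with chain length at most $I$. The network's output on its examples depends only on its own coordinates, and examples from other copies have zero gradient on those coordinates. So the expected step on them is that of the single-copy model with learning rate $\eta/K$. Relative to this step, the bounds in items 3 and 5 of Section B.3 grow by at most a factor $K\le d$, which the choice of $C$ absorbs. The proof of Theorem 3 gives zero test error on this copy, except with probability $2^{-d/4}$.

The total failure probability is at most $K2^{-d/50}\le2^{-d/60}$. ∎
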